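# Repairing Stale Hessians: The Exact Cost of Delay in Split-Client Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the split-client model, gradients are available at once and Hessians arrive up to $\tau$ steps late. Chayti and Jaggi showed that the delay costs cubic Newton at most a factor $\tau^{1/2}$. Accelerated lazy-Hessian methods reduce the factor to $\tau^{1/3}$. Under the same assumptions we reduce it to $\kappa^{1/3}$, where the *effective delay* $\kappa\le\min\{\tau,d\}$ measures in how many directions the Hessian can change at once. The method is deterministic, does not know $\kappa$ or $\tau$, and loses no logarithms. If the Hessian is Lipschitz in the Schatten $p$-norm, the factor is $\tau^{(1-1/p)/3}$. In particular it is $\tau^{1/6}$ for the Frobenius norm, which covers generalized linear models. We prove matching lower bounds for deterministic methods, for every $\kappa\in[1,\tau]$ and every $p\in[1,\infty]$.

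## 1 INTRODUCTION

With an $L$-Lipschitz Hessian and initial gap $F_0$, cubic Newton reaches gradient norm $\varepsilon$ in $O(N)$ iterations (Nesterov & Polyak, 2006), where

$$N=\max\{1,\ \sqrt L\,F_0\,\varepsilon^{-3/2}\}.$$

Forming and decomposing a Hessian, however, may take as long as $\tau\gg1$ gradient steps. Chayti & Jaggi (2025) give that work to a separate client and keep stepping with a stale matrix. For exact Hessians, their Theorem 4.1 bounds the number of steps by $O(\sqrt\tau N)$. The best bound we know of is $O(\tau+\tau^{1/3}N)$ (Chen et al., 2026), and Wu et al. (2026) show that the underlying query trade-off is optimal in the worst case.

These upper bounds treat a stale Hessian as wrong in every direction. Yet the gradient client makes $\tau$ queries while it waits, and each can measure the error in one direction. *How much of the delay can the gradient client undo?*

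Our **contributions** are the following.

1. **A method that repairs stale curvature.** When a gradient contradicts the current matrix, we correct the matrix on a plane. The total error found by $n$ repairs is at most the accumulated Hessian drift in the Ky Fan $n$-norm, plus the initial and finite-difference errors.
2. **A sharper complexity bound.** The leading term becomes $\kappa^{1/3}N$ (Theorem 4.1). It is never worse than $\tau^{1/3}N$. With the usual smoothness constants, it is at most $\tau^{1/6}N$ on every objective tested by Chayti and Jaggi. We also improve their inexactness term, start-up term and eigenvalue guarantee.
3. **A matching lower bound.** No deterministic method improves on $\kappa^{1/3}N$, for any $\kappa\in[1,\tau]$ (Theorem 4.2).

## 2 PROBLEM SETUP

We minimize a twice continuously differentiable, possibly nonconvex $f:\mathbb R^d\to\mathbb R$. Time runs in ticks $t=0,1,\dots$, and during tick $t$ the method holds an iterate $x_t$.

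- The **gradient client** evaluates $\nabla f$ at one point per tick, chosen by the method.
- The **curvature client** exposes a symmetric matrix $\tilde H_t$. Before tick $\tau_0$ this is a predefined $H_0$. Afterwards it approximates $\nabla^2f(x_{t-\tau_t})$ and carries the *stamp* $t-\tau_t$.

**Notation.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, padded with zeros. We write $\|A\|=\sigma_1$, $\|A\|_p=(\sum_i\sigma_i^p)^{1/p}$ for the Schatten norm, and $\|A\|_{(n)}=\sigma_1+\dots+\sigma_n$ for the Ky Fan norm. We set $\omega=\sqrt{L\varepsilon}$.

**The method.** It keeps a working matrix $B$ and the tick $b$ at which $B$ was last loaded. Both persist across sweeps and phases.

---

**Algorithm 1** Split-client method with curvature repair

**Input:** $x_0,H_0,L,\varepsilon$ and $\gamma\in(0,\infty]$. Set $r=\frac12\sqrt{\varepsilon/L}$, $x=x_0$, $B=H_0$, $b=0$. Repeat the following *phase*.

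1. Query $\nabla f(x)$.
2. Run Sweep$(K)$ for $K=1,2,4,\dots$ until one succeeds and returns $(y,\bar m)$.
3. Query $\nabla f(\bar m)$. If its norm exceeds $\varepsilon$, set $x\leftarrow y$ and start a new phase.
4. If $\gamma=\infty$, return $\bar m$. Otherwise wait for a client matrix $\tilde H$ stamped within this phase.
5. If $\lambda_{\min}(\tilde H)\ge-\gamma$, return $\bar m$. Otherwise set $x\leftarrow x+(\gamma/L)u$, where $u$ is a unit eigenvector for $\lambda_{\min}(\tilde H)$ with $\langle\nabla f(x),u\rangle\le0$.

**Sweep$(K)$.** Set $\theta=K^2\varepsilon/r$, $h=r/K^2$, $\mathcal B=\{s:\|s\|\le r/K\}$, $y=x$, $v=0$. Repeat the following *trial*.

- **Load.** If the current tick $t$ is at least $\tau_0$ and its stamp is at least $b$, set $B\leftarrow\tilde H_t$ and $b\leftarrow t$.
- **Step.** Query $a=\nabla f(y+v/2)$ and compute
$$s\in\arg\min_{s\in\mathcal B}\ \langle a,s\rangle+\tfrac14\langle B(s-v),s-v\rangle+\tfrac\theta2\|s-v\|^2 .$$
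Query $g=\nabla f(m)$ at $m=y+s/2$. Put $e=g-a-\frac12B(s-v)$.
- **Accept** if $\|e\|\le\theta\|s-v\|$. Record $m$, then set $y\leftarrow y+s$ and $v\leftarrow\mathrm{Proj}_{\mathcal B}(v-g/\theta)$.
- **Repair** otherwise. Let the columns $u_j$ of $U$ be an orthonormal basis of $\mathrm{span}\{s-v,e\}$. Let $Y$ have columns $(\nabla f(x+hu_j)-\nabla f(x))/h-Bu_j$. With $X=(I-\frac12UU^\top)Y$, set $B\leftarrow B+XU^\top+UX^\top$.

The sweep fails at its $K$-th repair. It succeeds at its $K$-th acceptance, returning $y$ and the mean $\bar m$ of the recorded points.

---

**Remark.** The load rule ignores matrices whose computation began before the last load. As a result, each move of $x$ affects the errors of at most two loaded matrices.

## 3 RELATED WORK

**Lazy and delayed Hessians.** Doikov et al. (2023) and Chayti & Jaggi (2025) obtain the factor $\sqrt\tau$. A revision of the latter paper replaces the maximum delay by the average. Adil et al. (2025) obtain the cube root up to logarithms, together with a term $\sqrt\delta\,\varepsilon^{-7/4}$ for $\delta$-inexact Hessians. The NALEN method of Chen et al. (2026) removes the logarithms for exact Hessians. Our accepted steps are NALEN steps, which build on Cutkosky et al. (2023) and Jiang et al. (2025), and Lemma A.1 follows their analysis.

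**Quasi-Newton corrections.** Our repair is a block Powell-symmetric-Broyden update (Powell, 1970; Schnabel, 1983). Jiang et al. (2023) learn curvature from rejected extragradient steps. Cartis et al. (2025) combine secant updates with lazy refreshes. Mokhtari & Patitucci (2026) use certified curvature reuse to get a cube-root bound in terms of the Hessian's sparsity pattern. Liu et al. (2023) exploit spectral decay of the Hessian itself. We need neither sparsity nor any bound on the Hessian, since $\kappa$ concerns only its changes.

**Lower bounds.** We use zero-chains and resisting oracles as in Carmon et al. (2020). Stiff quadratic paths between nonlinear coordinates come from Zhou (2026). Wu et al. (2026) use a hierarchy of growing scales to keep third derivatives independent of depth, and so do we. Our construction controls all Schatten norms at once and allows a delayed Hessian at every tick.

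**Summary.** The new elements are the Ky Fan accounting of repairs, the bound in terms of $\kappa$, and the proof that this bound is sharp.

## 4 THEORETICAL ANALYSIS

### 4.1 ASSUMPTIONS

We use the assumptions of Chayti & Jaggi (2025), with an integer $\tau\ge1$.

- (A1) **Smoothness:** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$.
- (A2) **Bounded delays:** $1\le\tau_0\le\tau$, and $0\le\tau_t\le\min\{t,\tau\}$ for $t\ge\tau_0$.
- (A3) **Inexact initialization:** $\|H_0-\nabla^2f(x_0)\|\le\delta_0$.
- (A4) **Inexact Hessians:** $\|\tilde H_t-\nabla^2f(x_{t-\tau_t})\|\le\delta$ for $t\ge\tau_0$.
- (A5) **Finite gap:** $f(x_0)-\inf f\le F_0$.

**Discussion.** Define the *effective delay* and the Schatten Lipschitz constants by

$$\kappa=\max\Big\{1,\ \sup_{x\ne y}\frac{\|\nabla^2f(x)-\nabla^2f(y)\|_{(\tau)}}{L\|x-y\|}\Big\},\qquad \Lambda_p=\sup_{x\ne y}\frac{\|\nabla^2f(x)-\nabla^2f(y)\|_p}{\|x-y\|}.$$

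This adds no assumption, because (A1) alone gives $\kappa\le\min\{\tau,d\}$. If $\Lambda_p\le L$, Hölder's inequality gives $\kappa\le\tau^{1-1/p}$.

### 4.2 OPTIMALITY MEASURE

A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. The criterion $\mu_\rho(x)\le\varepsilon^{3/2}$ of Chayti and Jaggi also requires $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\varepsilon}$. For their choice of $\rho$, this tolerance is at least of order $\sqrt\tau\,\omega+\delta$. We keep it as a separate parameter.

### 4.3 ITERATION COMPLEXITY

**Theorem 4.1.** *Under (A1)–(A5), Algorithm 1 with $\gamma=\infty$ returns an $\varepsilon$-stationary point within*

$$T=460\Big[\Big(\kappa^{1/3}+\sqrt{\delta/\omega}\Big)N+\min\Big\{\tau_0,\ N\sqrt{\delta_0/\omega}\Big\}\Big]$$

*ticks. For finite $\gamma\ge\max\{\omega,2\delta\}$, it returns an $\varepsilon$-stationary point with $\lambda_{\min}(\nabla^2f)\ge-2\gamma$ within $T+\tau(1+12L^2F_0/\gamma^3)$ ticks.*

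**Interpretation.** In this notation, the bound of Chayti and Jaggi is

$$O\big((\sqrt\tau+\delta/\omega)N+\tau_0^{1/4}(N\delta_0/\omega)^{3/4}\big).$$

Our $T$ is never larger in order. Indeed, $\sqrt{\delta/\omega}\le1+\delta/\omega$. Our start-up term is at most $N$ if $\delta_0\le\omega$, and it is always at most $\tau_0^{1/4}N^{3/4}(\delta_0/\omega)^{3/8}$.

Taking $\gamma=\max\{\tau^{1/3}\omega,2\delta\}$ improves their eigenvalue tolerance at an extra cost of at most $\tau+12N$ ticks.

The $\delta$-term has order $F_0\delta^{1/2}L^{1/4}\varepsilon^{-7/4}$, and deterministic methods cannot avoid it. For functions with $\delta$-Lipschitz gradient the client may always answer $0$. Zhou (2026) proves that deterministic first-order methods then need this order of queries for small $\varepsilon$.

For our lower bound we give the method more power. It starts at $x_0=0$ and knows $\nabla^2f(0)$. At tick $t$ it picks arbitrary points $x_t,x_t'$ and receives $f(x_t')$ and $\nabla f(x_t')$ at once. It receives the exact $\nabla^2f(x_t)$ at the start of tick $t+\tau$.

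**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $\tau\ge C$ and $\kappa\in[1,\tau]$, and let $L,F_0,\varepsilon$ satisfy $N\ge C\tau$. For every deterministic method there is a function $f$, in sufficiently high dimension, with $f(0)-\inf f\le F_0$ and*

$$\Lambda_p\le L\max\{1,\kappa\tau^{1/p-1}\}\quad\text{for all }p\in[1,\infty],$$

*on which the method needs at least $c\,\kappa^{1/3}N$ ticks to output an $\varepsilon$-stationary point.*

The case $p=\infty$ shows that this $f$ satisfies (A1). The case $p=1$ shows that its effective delay is at most $\kappa$. Choosing $\kappa=\tau^{1-1/p}$ gives $\Lambda_p\le L$. The two theorems therefore yield the following.

**Corollary 4.3.** *Let $\delta=\delta_0=0$, $\tau\ge C$ and $N\ge C\tau$. The optimal worst-case number of ticks for deterministic methods is*

- *$\Theta(\kappa^{1/3}N)$ over functions satisfying (A1) and (A5) with effective delay at most $\kappa$, for each $\kappa\in[1,\tau]$;*
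- *$\Theta(\tau^{(1-1/p)/3}N)$ over functions satisfying (A5) and $\Lambda_p\le L$, for each $p\in[1,\infty]$.*

The theorems are proved in Appendices A and B.

### 4.4 WALL-CLOCK COMPLEXITY

As in the split-client model, one tick pays for a gradient and for a step computed from an available decomposition. With exact curvature, the leading terms are as follows.

| Method | Time |
|---|---|
| Cubic Newton | $\tau N$ |
| Lazy or split-client cubic Newton | $\tau^{1/2}N$ |
| NALEN | $\tau^{1/3}N$ |
| **Algorithm 1** | $\kappa^{1/3}N$ |
| **Algorithm 1**, when $\Lambda_2\le L$ | $\tau^{1/6}N$ |

**Cost of a repair.** Given an eigendecomposition of $B$, our step needs $O(d^2)$ operations and a scalar root search, as a cubic step does. A repair has rank at most four. The eigendecomposition can therefore be updated to working precision $\eta$ in $O(d^2\,\mathrm{polylog}(1/\eta))$ operations (Bunch et al., 1978; Gu & Eisenstat, 1995). The theorems themselves count ticks in exact arithmetic.

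## 5 EXAMPLES

**Generalized linear models.** Let $f(x)=q(x)+\sum_{i=1}^n\varphi_i(a_i^\top x)$, where $q$ is quadratic and $|\varphi_i'''|\le\beta$. Let $A$ have rows $a_i^\top$. Then $\nabla^2f(x)-\nabla^2f(y)=A^\top\mathrm{diag}(\zeta)A$ with $\|\zeta\|\le\beta\|A\|\|x-y\|$. The Frobenius norm of this matrix is at most $\|A\|\,\|\zeta\|\max_i\|a_i\|$. Hence

$$\Lambda_2\le\bar L:=\beta\|A\|^2\max_i\|a_i\|.$$

This $\bar L$ is also the usual estimate for the constant in (A1), and $L=\bar L$ gives $\kappa\le\sqrt\tau$. The class contains the logistic, $\tanh$ and penalized least-squares objectives of Chayti and Jaggi. For the last of these, $A=I$ and $\Lambda_2$ equals the best possible constant in (A1).

**Few nonlinear directions.** In the same class $\kappa\le n$, whatever $q$ and $d$ are. For fixed $n$, the leading term does not grow with the delay.

## 6 LIMITATIONS AND FUTURE WORK

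- **Worst case.** When $\kappa\asymp\tau$ we recover the known factor $\tau^{1/3}$, as Theorem 4.2 requires.
- **Parameters.** The method needs $L$ and $\varepsilon$. The eigenvalue guarantee also needs an upper bound on $\delta$.
- **Scope of optimality.** Theorem 4.2 concerns deterministic methods in high dimension. We do not claim that the start-up and eigenvalue terms are optimal.
- **Implementation.** We report no experiments and do not analyze rounding errors.

## 7 CONCLUSION

A gradient client can correct a stale Hessian while it waits for the next one. The remaining cost of the delay is governed by the $\tau$ largest singular values of the Hessian's change. For deterministic methods it is a factor of order exactly $\kappa^{1/3}$.

## REFERENCES

- Adil, Bullins, Sidford, Zhang (2025). Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.
- Bunch, Nielsen, Sorensen (1978). Rank-one modification of the symmetric eigenproblem. *Numer. Math.*
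- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cartis, Jerad, Welzel (2025). On global rates for regularization methods based on secant derivative approximations. arXiv:2509.07580.
- Chayti, Jaggi (2025). A split-client approach to second-order optimization. arXiv:2510.15714. Revised as *Second-order optimization with asynchronous curvature*.
- Chen, Liu, Luo, Zhang (2026). Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488.
- Cutkosky, Mehta, Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Doikov, Chayti, Jaggi (2023). Second-order optimization with lazy Hessians. *ICML*.
- Gu, Eisenstat (1995). A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. *SIAM J. Matrix Anal. Appl.*
- Jiang, Jin, Mokhtari (2023). Online learning guided curvature approximation. *COLT*.
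- Jiang, Mokhtari, Patitucci (2025). Improved complexity for smooth nonconvex optimization. arXiv:2412.02175.
- Liu, Zhao, Xu, Yue, Fang (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
- Mokhtari, Patitucci (2026). Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608.
- Nesterov, Polyak (2006). Cubic regularization of Newton method and its global performance. *Math. Program.*
- Powell (1970). A new algorithm for unconstrained optimization. In *Nonlinear Programming*.
- Schnabel (1983). Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado.
- Wu et al. (2026). Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
- Zhou (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

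## A PROOF OF THE UPPER BOUND

### A.1 SWEEP PRELIMINARIES

We use $Lr^2=\varepsilon/4$, $Lr=\omega/2$ and $\theta=2K^2\omega$. Every point queried or returned by a sweep lies within distance $r$ of $x$.

**Lemma A.1.** *Whatever matrices $B$ it uses, a successful sweep satisfies*
$$f(y)\le f(x)-r\|\nabla f(\bar m)\|+\tfrac23\varepsilon r .$$

*Proof.* Consider an accepted trial, and let $v^+$ be the new value of $v$. The gradient of the subproblem at $s$ is $g-e+\theta(s-v)$. First-order optimality over $\mathcal B$, tested at $v^+$, gives

$$\langle g,s-v^+\rangle\le\langle e,s-v^+\rangle+\tfrac\theta2\big(\|v^+-v\|^2-\|s-v\|^2-\|s-v^+\|^2\big)\le\tfrac\theta2\|v^+-v\|^2 .$$

The last step uses $\|e\|\le\theta\|s-v\|$. For $u\in\mathcal B$, the projection defining $v^+$ gives

$$\langle g,v^+-u\rangle\le\tfrac\theta2\big(\|u-v\|^2-\|u-v^+\|^2-\|v^+-v\|^2\big).$$

Add the two inequalities and sum over the $K$ accepted trials. Repairs leave $y$ and $v$ unchanged, so the sum telescopes. Let $\bar g$ be the mean of the accepted gradients, and take $u=-(r/K)\bar g/\|\bar g\|$, or $u=0$ if $\bar g=0$. Then

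$$\sum_k\langle g_k,s_k\rangle\le-r\|\bar g\|+\frac{\theta r^2}{2K^2}=-r\|\bar g\|+\frac{\varepsilon r}2 .$$

Taylor expansion at each midpoint $m_k$ gives $f(y)-f(x)\le\sum_k\langle g_k,s_k\rangle+Lr^3/24$. When $\nabla f$ is expanded at $\bar m$, the linear terms cancel on averaging, so

$$\|\bar g-\nabla f(\bar m)\|\le\frac L{2K}\sum_k\|m_k-\bar m\|^2\le\frac L{2K}\sum_k\|m_k-x\|^2\le\frac{Lr^2}2 .$$

The claim follows from $\frac12+\frac1{96}+\frac18\le\frac23$. ∎

**Lemma A.2.** *Let $\gamma\ge\max\{\omega,2\delta\}$, possibly infinite. The number $J$ of phases is at most $13N$, and $L\sum_t\|x_t-x_{t-1}\|\le12N\omega$. Step 5 moves $x$ at most $12L^2F_0/\gamma^3$ times.*

*Proof.* A move in Step 3 has length at most $r$ and, by Lemma A.1, decreases $f$ by at least $\varepsilon r/3$. For a move in Step 5 we have $u^\top\nabla^2f(x)u\le-\gamma+\delta\le-\gamma/2$. Such a move has length $\gamma/L$ and decreases $f$ by at least

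$$\frac{\gamma^3}{4L^2}-\frac{\gamma^3}{6L^2}=\frac{\gamma^3}{12L^2}.$$

In both cases the decrease is at least $\varepsilon^{3/2}/(12\sqrt L)$, and at least $\varepsilon/12$ times the length of the move. The decreases sum to at most $F_0$, and every phase but the last ends with a move. ∎

### A.2 ACCOUNTING FOR REPAIRS

Write $E=\nabla^2f(x)-B$. At a repair, put $P=UU^\top$ and $Q=I-P$.

**Lemma A.3.** *Just before a repair in Sweep$(K)$, we have $\|PEP\|\ge3K^2\omega$. The repair replaces $E$ by $QEQ-Z$, where $Z$ is symmetric and $\|Z\|_1\le\omega/K^2$.*

*Proof.* Let $\bar H$ be the mean Hessian on the segment from $y+v/2$ to $m$. Then $e=\frac12(\bar H-B)(s-v)$ and $\|\bar H-\nabla^2f(x)\|\le Lr$. Since the trial was rejected, $s\ne v$. Both $s-v$ and $e$ lie in the range of $P$, so

$$\|P(\bar H-B)P\|\ge\frac{2\|e\|}{\|s-v\|}>2\theta .$$

Hence $\|PEP\|\ge4K^2\omega-\omega/2\ge3K^2\omega$.

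By (A1), $Y=EU+\Xi$, where $\Xi$ has at most two columns, each of norm at most $Lh/2$. Therefore

$$XU^\top+UX^\top=EP+PE-PEP+Z,\qquad Z=(I-\tfrac12P)\Xi U^\top+U\Xi^\top(I-\tfrac12P).$$

The new error is $QEQ-Z$, and $\|Z\|_1\le2\|\Xi\|_1\le2Lh=\omega/K^2$. ∎

**Lemma A.4.** *Start from $E=0$ and apply a finite sequence of operations. Each either adds a symmetric matrix $D_j$, or compresses $E$ to $(I-P)E(I-P)$ for some orthogonal projector $P$. Mark any $n\ge1$ compressions. The values $\|PEP\|$ just before the marked compressions sum to at most $\sum_j\|D_j\|_{(n)}$.*

*Proof.* Fix the projectors. Then $E$ is linear in the $D_j$, so by the triangle inequality it suffices to follow one matrix $D$ through the later compressions.

Clip the eigenvalues of $D$ to $[-\sigma_n(D),\sigma_n(D)]$ to obtain $D''$, and put $D'=D-D''$. Then
$$\|D'\|_1+n\|D''\|=\|D\|_{(n)}.$$
Compression does not increase the operator norm, so $D''$ contributes at most $n\|D''\|$.

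For $D'$ we use the pinching inequality. With $Q=I-P$ and the orthogonal matrix $O=P-Q$, every symmetric $A$ satisfies

$$\|PAP\|_1+\|QAQ\|_1=\|\tfrac12(A+OAO)\|_1\le\|A\|_1 .$$

Thus $\|PAP\|\le\|A\|_1-\|QAQ\|_1$. These bounds telescope, so $D'$ contributes at most $\|D'\|_1$. ∎

### A.3 PROOF OF THEOREM 4.1

Fix a real $k\ge\max\{\kappa^{1/3},\sqrt{\delta/\omega}\}$ and consider any finite initial part of the run. Call a repair *small* if its sweep has $K\le k$, and *large* otherwise. Each phase has at most $2k$ small repairs, so there are at most $26kN$ in all.

**Epochs.** Let $b_1<b_2<\cdots$ be the load ticks, and put $b_{-1}=b_0=0$. Epoch $i$ consists of the trials starting in $[b_i,b_{i+1})$, with $b_{i+1}=\infty$ for the last epoch. By (A2), a trial starting at a tick $t\ge b+\tau$ triggers a load. Each epoch therefore has at most $\tau$ trials, and epoch $0$ has at most $\tau_0$. Let $n_i\le\tau$ be the number of large repairs in epoch $i$.

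During epoch $i$, the error $E$ is built from the compressions of Lemma A.3 and three kinds of additions.

- The first is the error of the loaded matrix at its own stamp. For $i\ge1$, its Ky Fan $n_i$-norm is at most $n_i\delta\le n_ik^2\omega$.
- The second are the differences $\nabla^2f(x_t)-\nabla^2f(x_{t-1})$ since that stamp. By the load rule, all of these have $t\in(b_{i-1},b_{i+1}]$. Since $n_i\le\tau$, each has Ky Fan $n_i$-norm at most $\kappa L\|x_t-x_{t-1}\|$.
- The third are the matrices $-Z$ of this epoch. Let $z_i$ be the sum of their nuclear norms.

For $i\ge1$, Lemmas A.3 and A.4 give

$$3k^2\omega\,n_i\le k^2\omega\,n_i+\kappa L\sum_{b_{i-1}<t\le b_{i+1}}\|x_t-x_{t-1}\|+z_i. \tag{1}$$

**Counting repairs.** Each $t$ lies in at most two of the intervals in (1). Sweep$(K)$ contributes at most $\omega/K$ to $\sum_iz_i$, so $\sum_iz_i\le2\omega J\le26N\omega$. By Lemma A.2,

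$$2k^2\omega\sum_{i\ge1}n_i\le24\kappa N\omega+26N\omega\le50\kappa N\omega .$$

Since $\kappa\le k^3$, we get $\sum_{i\ge1}n_i\le25kN$. The total number of repairs is therefore $R\le51kN+\tau_0$. If also $k\ge\sqrt{\delta_0/\omega}$, then (1) holds for $i=0$ too, and the same summation gives $R\le51kN$. These bounds hold for every initial part of the run, so the run terminates.

**Counting ticks.** Suppose a phase has $R'$ repairs and succeeds at level $K$. Its failed sweeps contain $K-1\le R'$ repairs, so it has at most $2K-1\le2R'+1$ accepted trials. An accepted trial takes two ticks, a rejected one at most four, and Steps 1 and 3 take one each.

Apart from waiting, the run thus takes at most $4J+8R$ ticks. This is at most $460kN+8\tau_0$ in general, and at most $460kN$ when $k\ge\sqrt{\delta_0/\omega}$. Taking the least admissible $k$ in each case gives the bound $T$.

**Finite $\gamma$.** By (A2), each wait in Step 4 takes at most $\tau$ ticks. By Lemma A.2, there are at most $1+12L^2F_0/\gamma^3$ waits. The output satisfies $\lambda_{\min}(\nabla^2f(\bar m))\ge-\gamma-\delta-Lr\ge-2\gamma$. ∎

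## B PROOF OF THE LOWER BOUND

Apart from the quantities in Theorem 4.2, notation in this appendix is local. The letters $c,C$ denote absolute constants that may change from line to line.

The hard function is a sequence of quadratic *wires*. Each takes about $K$ ticks to cross and accounts for $O(1)$ of the gap on average. A binary tree of switches distributes a total weight of one among the wires, which controls the Schatten norms. Wires become visible in groups of $W$, and each group is so short that a delayed Hessian reveals nothing new.

### B.1 CONSTRUCTION

**Parameters.** Let $c_0\le1/4$ be a small constant, fixed in Lemma B.2, and assume $\tau\ge1/c_0$. Put $K=\max\{1,\lfloor(c_0\kappa)^{1/3}\rfloor\}$ and $M=5K^2$. Let $W=2^m$ be the largest power of two with $4WK\le\tau$. Then

$$K^2/W\le8K^3/\tau\le8\min\{c_0,\kappa/\tau\}. \tag{2}$$

For $h\ge0$ set $R_h=(3/2)^h+2^h(3/4)^{|h-m|}$. These scales satisfy

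$$1\le\frac{R_{h+1}}{R_h}\le3,\qquad\sum_h2^{-h}R_h\le11,\qquad R_h\ge W(3/2)^{h-m}\ \text{ for }h\ge m .$$

Set $g_{-1}=0$ and $g_h=2g_{h-1}+66R_h$, so that $g_h\le726\cdot2^h$.

**Scalar functions.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\psi(s)=\int_{-\infty}^s\chi(v+2)\chi(4-v)\,dv,\qquad\phi(s)=\int_0^s\chi(2-v)\,dv .$$

Then $\psi$ is nondecreasing, $0\le\psi\le6$, $\psi=0$ on $(-\infty,-2]$, and $\psi'=1$ on $[-1,3]$. Also $0\le\phi'\le1$, $\phi(s)=s$ for $s\le1$, and $\phi$ is constant for $s\ge2$.

**Wires.** For $y=(y_0,\dots,y_K)$, let $\tilde y$ be $y$ with its first and last entries divided by $\sqrt K$. Define a symmetric tridiagonal matrix $A$ by

$$y^\top Ay=K^2\sum_{i=1}^K(\tilde y_i-\tilde y_{i-1})^2+y_0^2+y_K^2 .$$

We have $I/3\preceq A\preceq MI$. The upper bound follows from $\sum_i(\tilde y_i-\tilde y_{i-1})^2\le4\|y\|^2$. For the lower bound, sum $y_i^2\le2y_0^2/K+2K\sum_j(\tilde y_j-\tilde y_{j-1})^2$ over $0<i<K$ and add $y_0^2+y_K^2$.

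**The tree.** Take a complete binary tree of height $n\ge m$. Each node $\nu$ of height $h$ has a *flag* coordinate $u_\nu$, and we write $\xi_\nu=u_\nu/R_h$. Each leaf also has a wire $y_\nu\in\mathbb R^{K+1}$.

Order the coordinates recursively. A leaf lists its wire and then its flag. An inner node lists its left subtree, its right subtree and then its flag. There are $D\ge2^nK$ coordinates, and the root's flag is last.

For a leaf, define

$$G_\nu=8\psi(y_{\nu,0})+3R_0\,\chi(y_{\nu,K})\psi(\xi_\nu).$$

For a node of height $h\ge1$ with left child $\alpha$ and right child $\beta$, put $s_\nu=\chi(\xi_\alpha-1)$ and

$$G_\nu=(1-s_\nu)G_\alpha+s_\nu(G_\beta+g_{h-1})+3R_{h-1}\psi(\xi_\alpha-2)+3R_h\,\chi(\xi_\beta)\psi(\xi_\nu).$$

For a node of height $m$, define

$$S_\nu=\frac{MW^2}2\,\phi\Big(\frac1{MW^2}\sum_{\text{leaves }\ell\text{ below }\nu}y_\ell^\top(MI-A)y_\ell\Big).$$

For higher nodes, put $S_\nu=(1-s_\nu)S_\alpha+s_\nu S_\beta$. Write $G,S$ for the functions at the root and $y$ for all wires together. The hard function is

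$$F=\sum_\nu\frac{u_\nu^2}{2R_{h(\nu)}}+\frac M2\|y\|^2-G-S .$$

**Weights.** Define $a_{\rm root}=1$, $a_\alpha=(1-s_\nu)a_\nu$ and $a_\beta=s_\nu a_\nu$. The weights at each height sum to one, and $S=\sum_{h(\nu)=m}a_\nu S_\nu$.

By induction, $0\le G_\nu\le g_{h(\nu)}$, so $G_\beta+g_{h-1}\ge G_\alpha$. A second induction shows that each $G_\nu$ is nondecreasing in every coordinate. It also gives

$$\partial_jG\ge a_\nu\,\partial_jG_\nu\ge0\quad\text{for all }j,\nu. \tag{3}$$

Since $0\le S\le M\|y\|^2/2$, we have $F(0)-\inf F\le g_n\le726\cdot2^n$.

### B.2 PROPERTIES OF THE HARD FUNCTION

**Lemma B.1.** *For all $p\in[1,\infty]$, $\Lambda_p(F)\le C_1\max\{1,\kappa\tau^{1/p-1}\}$, where $C_1$ is absolute.*

*Proof.* For a function $g$, let $d_0,d_1,d_2,d_3$ be the suprema of $|g|$, $\|\nabla g\|$, $\|\nabla^2g\|_p$ and $\|\nabla^3g[v]\|_p$ over all points and unit vectors $v$. Suppose two functions $g,\tilde g$ obey the bounds $d_i$, and let $s=\chi(u/R-1)$ for a coordinate $u$. By the Leibniz rule, $(1-s)g+s\tilde g$ obeys the bounds

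$$d_i+C\sum_{j<i}d_jR^{j-i},\qquad i=0,\dots,3. \tag{4}$$

Indeed, the terms in which $s$ is not differentiated form a convex combination. Every other matrix term has rank at most one or is a multiple of $\nabla^2(\tilde g-g)$.

Apply (4) to $G_\nu$ at height $h$, using $d_0\le C2^h$ and $R=R_{h-1}\ge(3/2)^{h-1}$. The last two terms of $G_\nu$ involve three coordinates and add at most $CR^{1-i}$ to $d_i$. Passing from height $h-1$ to $h$:

- $d_1$ grows by at most $C(4/3)^h$, so $d_1\le C(4/3)^h$;
- $d_2$ then grows by at most $C(8/9)^h$, so $d_2\le C$;
- $d_3$ then grows by at most $C(2/3)^h$, so $d_3(G)\le C$.

At height $m$, $S_\nu$ is $MW^2/2$ times the composition of $v\mapsto\phi(\|v\|^2)$ with a linear map of norm at most $1/W$. The derivatives of $\phi(\|v\|^2)$ of orders $0$ to $3$ are bounded in operator norm by absolute constants. Since $S_\nu$ involves at most $\tau$ coordinates,

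$$\max_iW^id_i\le C\tau^{1/p}MW^2 .$$

By (4), passing to a height $h>m$ multiplies this maximum by at most $1+CW/R_{h-1}$. The product of these factors is bounded by an absolute constant. Hence $d_3(S)\le C\tau^{1/p}K^2/W\le C\kappa\tau^{1/p-1}$ by (2). ∎

**Lemma B.2.** *If $c_0$ is small enough and $\|\nabla F(w)\|\le1/2$, then the last coordinate of $w$ is nonzero.*

*Proof.* For each leaf $\ell$ there is $\vartheta_\ell\in[0,1]$ with

$$\nabla_{y_\ell}F=\big((1-\vartheta_\ell)MI+\vartheta_\ell A\big)y_\ell-a_\ell\nabla_{y_\ell}G_\ell .$$

The matrix here is at least $I/3$, the leaf weights sum to one, and $\|\nabla_{y_\ell}G_\ell\|\le C$. Therefore $\|y\|\le C_2$, where $C_2$ does not depend on $c_0$.

By (2), for small $c_0$ we have $W\ge C_2$. Then $\phi$ is evaluated in its linear range, so $\vartheta_\ell=1$ whenever $a_\ell=1$. Moreover, $S$ involves only flags of scale at least $W$. For small $c_0$ this gives

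$$|\partial_{u_\nu}S|\le\|\chi'\|_\infty MC_2^2/(2W)\le1/2 .$$

Together with $|\partial_{u_\nu}F|\le1/2$ and (3), we obtain

$$\xi_\nu\ge\partial_{u_\nu}G-1\ge-1\quad\text{for every node }\nu. \tag{5}$$

We show by induction on height that $a_\nu=1$ implies $\xi_\nu\ge2$. Applied to the root, this proves the lemma.

*Leaves.* Write $z=y_{\nu,0}$ and $z'=y_{\nu,K}$. The vector $e$ with $\tilde e_i=(1-i/K)/\sqrt K$ satisfies $e_0=1$, $e_K=0$, $\|e\|\le2$ and $\langle Ay_\nu,e\rangle=2z-z'$. Testing $\nabla_{y_\nu}F$ against $e$ and its mirror image gives

$$2z-z'\ge8\psi'(z)-1,\qquad2z'-z\ge-1 .$$

So $3z\ge16\psi'(z)-3$, which excludes both $z<-1$ and $z\in[-1,3]$. Hence $z>3$ and $z'\ge1$. Now (3) and (5) give $\xi_\nu\ge3\psi'(\xi_\nu)-1$, which forces $\xi_\nu\ge2$.

*Inner nodes.* If $\xi_\alpha\le1$, then $a_\alpha=1$ and the induction hypothesis gives $\xi_\alpha\ge2$, a contradiction. So $\xi_\alpha>1$. By (3) and (5), $\xi_\alpha\ge3\psi'(\xi_\alpha-2)-1$, which forces $\xi_\alpha\ge2$. Thus $a_\beta=1$, and $\xi_\beta\ge2$ by induction. Finally $\xi_\nu\ge3\psi'(\xi_\nu)-1$, so $\xi_\nu\ge2$. ∎

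**Lemma B.3.** *Let $\Psi=G+S$, and let $w$ be supported on the first $i\ge0$ coordinates. Then $\nabla\Psi(w)$ is supported on the first $i+1$ coordinates, and $\nabla^2\Psi(w)$ on the first $i+\tau$ rows and columns.*

*Proof.* Let $j\ge i+2$, so that $w_{j-1}$ and all later coordinates vanish. Expand $G$ into products of one-variable functions. Every factor involving $w_j$ has all derivatives of positive order equal to zero at $0$, with two exceptions.

- The factor $\psi(\xi_\nu)$ is always multiplied by $\chi$ of a multiple of the preceding coordinate $w_{j-1}$.
- The factor $\psi(y_{\nu,0})$ is multiplied by $a_\nu$. This weight contains the factor $\chi(\xi_\alpha-1)$ for the flag $u_\alpha=w_{j-1}$.

In both cases the accompanying factor vanishes at $w$ with all its derivatives. So $\partial_jG$ and $\nabla\partial_jG$ vanish at $w$. The same holds for $S$ when $w_j$ is a flag.

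Now let $w_j$ be a wire coordinate. Then $\partial_jS(w)=0$, because $A$ is tridiagonal. The subtree $\nu$ of height $m$ containing $w_j$ has at most $W(K+3)\le\tau$ coordinates. If $j>i+\tau$, this subtree starts at an index of at least $i+2$. The flag preceding it is then zero, so $a_\nu$ vanishes near $w$ and $\nabla\partial_jS(w)=0$. ∎

### B.3 PROOF OF THEOREM 4.2

Write $F(w)=\frac12\sum_j\lambda_jw_j^2-\Psi(w)$. For $x=(x^{(1)},\dots,x^{(D)})\in(\mathbb R^{2D+1})^D$ and unit vectors $v_j\in\mathbb R^{2D+1}$, put

$$w(x)=\big(\langle v_j,x^{(j)}\rangle\big)_{j\le D},\qquad f_0(x)=\tfrac12\sum_j\lambda_j\|x^{(j)}\|^2-\Psi(w(x)).$$

Then $f_0$ is $F(w(x))$ plus a nonnegative quadratic in the orthogonal directions. It has the same gap and the same constants $\Lambda_p$ as $F$, and $\|\nabla f_0(x)\|\ge\|\nabla F(w(x))\|$.

**Resisting oracle.** Fix $v_1,\dots,v_\tau$ arbitrarily. After the method picks its points at a tick $t<D-\tau$, choose $v_{\tau+t+1}$ orthogonal to the corresponding block of every point picked so far. This is possible because there are at most $2D$ such points. As a result, $w(x_t)$ and $w(x_t')$ are supported on the first $\tau+t$ coordinates. By Lemma B.3:

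- $\nabla^2f_0(0)$ depends only on $v_1,\dots,v_\tau$;
- the value and gradient at $x_t'$ depend only on $v_1,\dots,v_{\tau+t+1}$;
- $\nabla^2f_0(x_t)$ depends only on the $v_j$ with $j\le2\tau+t$, which are fixed before tick $t+\tau$.

Each answer is therefore determined when it is due, and agrees with the final $f_0$. Treat the output as one more picked point. By Lemma B.2, every point picked before tick $D-\tau$ has gradient norm greater than $1/2$.

**Scaling.** Let $b=\sqrt{2C_1\varepsilon/L}$ and $f(x)=2\varepsilon b\,f_0(x/b)$, with the oracle above run against the correspondingly rescaled method. Lemma B.1 gives the required bounds on $\Lambda_p$, and the gradient threshold $1/2$ becomes $\varepsilon$.

Let $n$ be the largest integer with $2\varepsilon b\cdot726\cdot2^n\le F_0$. Then $2^n\ge cN$. If the constant in $N\ge C\tau$ is large enough, then $2^n\ge2\tau$, so $n\ge m$ and $D\ge2\tau$. The method therefore needs at least

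$$D-\tau\ge2^{n-1}K\ge c\,\kappa^{1/3}N$$

ticks. ∎
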